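# The exact rate of the root mean square error for integrands of bounded higher order variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2026 erratum to J. Dick, *Annals of Statistics* **39** (2011), 1372–1398, withdraws the error bound for higher order scrambled nets in terms of the finite-difference variation $V_\alpha$, without deciding whether it is true. We determine the best possible bound. On the unit ball of $V_\alpha$ in dimension $s$, every randomized algorithm using $N$ function values has worst-case root mean square error at least $cN^{-\alpha-1/2}(\log N)^{(s-1)/2}$. Order-$d$ scrambled digital nets with fixed quality parameter attain this order when $d>\alpha$. For $d\le\alpha$ their exact order is $N^{-d-1/2}(\log N)^{(ds-1)/2}$. In particular, the withdrawn algebraic rate is true. The proof uses carries between digits, and an explicit example shows that this is necessary. For a version of the variation without carries, the exponent $\min(\alpha,d)+1/2$ must be replaced by $\gcd(\alpha,d)+1/2$.

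## 1. Scope of the results

Dick [3] stated that order-$d$ scrambled digital nets have root mean square error $O(N^{-\min(\alpha,d)-1/2+\varepsilon})$ for functions of bounded variation $V_\alpha$. The erratum [4] proves this rate for the mixed Sobolev space $\mathcal H_{s,\alpha}$, with the factor $(\log N)^{(ds-1)/2}$, and withdraws it for $V_\alpha$. The obstruction is that $V_\alpha$ tests digit positions in distinct residue classes modulo $\alpha$, whereas the variance involves distinct classes modulo $d$.

The variation is written out in Section 3, and all statements refer to that formulation. With the dimension and the quality parameter of the nets fixed, we prove the following.

- (i) No randomized algorithm, adaptive or not, improves on the worst-case order $N^{-\alpha-1/2}(\log N)^{(s-1)/2}$ for $V_\alpha$ (Theorem 6.2).
- (ii) For $d>\alpha$, order-$d$ scrambled digital nets attain this order (Theorem 7.1).
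- (iii) For $d\le\alpha$, the bound of [4] extends to $V_\alpha$. It cannot be improved by any choice of the underlying point set, even for one fixed analytic integrand (Theorem 7.1).
- (iv) For $\alpha\ge2$, the bound in (i) persists for integrands with continuous mixed derivatives up to order $\alpha-2$ in each variable. With one more continuous derivative the class becomes $\mathcal H_{s,\alpha}$ and the logarithm disappears (Proposition 5.1 and Corollary 7.2).
- (v) For the variation without carries, the nets have exact order $N^{-g-1/2}(\log N)^{(gs-1)/2}$, where $g=\gcd(\alpha,d)$ (Theorem 8.1).

For $d=1$ and smooth integrands, the variance order $N^{-3}(\log N)^{s-1}$ is due to Owen [12]. Upper bounds for a related variation of order at most one are given in [5, Chapter 13] and [11]. Goda and Dick [8] use a weighted form of $V_\alpha$.

The closest results on optimality among randomized algorithms are those of Heinrich, Hickernell and Yue [9] for Haar wavelet spaces, Baldeaux and Dick [2, Section 6] for Walsh spaces, and Ullrich [14] for mixed Sobolev spaces. Their randomized lower bounds contain no logarithm. Ullrich's optimal order for $\mathcal H_{s,\alpha}$ is $N^{-\alpha-1/2}$, so by (i) the variation class is strictly harder when $s\ge2$.

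Our lower bounds use Bakhvalov's random signs [1] and Roth's summation over all box shapes of equal volume [13]. Dũng and Ullrich [6] use such sums of bumps against deterministic rules. The step which removes the obstruction in [4] is Lemma 4.1.

Throughout, $b$ is prime and $s,d,\alpha\in\mathbb N$. For a $(t,m,ds)$-net we put $N=b^m$ and $M=m-t$. We write $\xi_p(x)$ for the $p$th base-$b$ digit of $x\in[0,1)$, using the terminating expansion when there are two. For a vector, $|\cdot|$ is the sum of its entries. A *box of shape* $\boldsymbol j$ is a product of intervals $[a_ib^{-j_i},(a_i+1)b^{-j_i})$ with integers $0\le a_i<b^{j_i}$. Integrands are real Borel functions in $L_2$ whose marginals exist everywhere. Positive constants $c,C$ depend only on $b,s,\alpha,d$ unless stated otherwise.

## 2. Digit interlacing and the variance decomposition

Index the coordinates of $w\in[0,1)^{ds}$ by pairs $(i,h)$ with $1\le i\le s$ and $1\le h\le d$. The interlacing map is
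$$
\mathcal D_d(w)_i=\sum_{a\ge1}\sum_{h=1}^d\xi_a(w_{i,h})\,b^{-h-d(a-1)}.
$$
Let $P=\{w_0,\dots,w_{N-1}\}\subset[0,1)^{ds}$, and let $\Pi$ be Owen's nested uniform scrambling. The order-$d$ estimator of $I(f)=\int_{[0,1]^s}f$ is
$$
\widehat I_N(f)=\frac1N\sum_{n=0}^{N-1}f\bigl(\mathcal D_d(\Pi(w_n))\bigr).
$$

A Walsh function has the form $\exp\bigl(\frac{2\pi\mathrm i}{b}\sum_{i,p}\kappa_{i,p}\xi_p(x_i)\bigr)$, where finitely many of the $\kappa_{i,p}\in\{0,\dots,b-1\}$ are nonzero. It *uses* the position $(i,p)$ if $\kappa_{i,p}\ne0$. Its order-$d$ block index $\boldsymbol\ell\in\mathbb N_0^{ds}$ is defined by letting $\ell_{i,h}$ be the largest $a$ for which $(i,h+d(a-1))$ is used, or $0$ if there is none. Let $\sigma_{d,\boldsymbol\ell}^2(f)$ be the sum of the squared moduli of the Walsh coefficients of $f$ in block $\boldsymbol\ell$.

Let $\mathbb 1_\ell(x,x')$ indicate that $x$ and $x'$ share their first $\ell$ digits. Put $\chi_0=1$, $\chi_\ell=(b\mathbb 1_\ell-\mathbb 1_{\ell-1})/(b-1)$ for $\ell\ge1$, and
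$$
\Gamma_{\boldsymbol\ell}=\frac1{N^2}\sum_{n,n'}\prod_{i,h}\chi_{\ell_{i,h}}(w_{n,i,h},w_{n',i,h}).
$$
We use two facts from [4, Section 3]. First, for every $P$ and every $f\in L_2$, the estimator is unbiased, $\Gamma_{\boldsymbol\ell}\ge0$, and
$$
\operatorname{Var}[\widehat I_N(f)]=\sum_{\boldsymbol\ell\ne\boldsymbol0}\sigma_{d,\boldsymbol\ell}^2(f)\,\Gamma_{\boldsymbol\ell}.\tag{1}
$$
Second, for a digital $(t,m,ds)$-net and $\boldsymbol\ell\ne\boldsymbol0$,
$$
\Gamma_{\boldsymbol\ell}\le b^{ds-M}\,\mathbb 1_{\{|\boldsymbol\ell|>M\}}.\tag{2}
$$

Let $R(\boldsymbol j)$ be the proportion of the $N^2$ pairs $(n,n')$ for which $w_n$ and $w_{n'}$ lie in the same box of shape $\boldsymbol j$. It is nonincreasing in $\boldsymbol j$ and at least $1/N$.

**Lemma 2.1 (Lower bounds for the gain coefficients).** *For every set $P$ of $N\ge2$ points,*
$$
\sum_{\boldsymbol\ell\ne\boldsymbol0}b^{-2d|\boldsymbol\ell|}\Gamma_{\boldsymbol\ell}\ge cN^{-2d-1}(\log N)^{ds-1}.\tag{3}
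$$
*If all entries of $\boldsymbol\ell$ are positive, then, with $\boldsymbol1=(1,\dots,1)$,*
$$
\Gamma_{\boldsymbol\ell}\ge2R(\boldsymbol\ell)-R(\boldsymbol\ell-\boldsymbol1).\tag{4}
$$

*Proof.* Put $\beta_0=1$, $\beta_\ell=(b-1)b^{\ell-1}$ and $\beta_{\boldsymbol\ell}=\prod\beta_{\ell_{i,h}}$. The sum $\sum_{\ell=0}^j\beta_\ell\chi_\ell$ telescopes to $b^j\mathbb 1_j$. Let $L$ be the least integer with $b^L\ge2N$. For $|\boldsymbol j|=L$ we obtain
$$
\sum_{\boldsymbol0\ne\boldsymbol\ell\le\boldsymbol j}\beta_{\boldsymbol\ell}\Gamma_{\boldsymbol\ell}=b^LR(\boldsymbol j)-1\ge1.
$$
Sum over these $\boldsymbol j$. A given $\boldsymbol\ell$ occurs at most $(L-|\boldsymbol\ell|+1)^{ds-1}\le Cb^{(2d+1)(L-|\boldsymbol\ell|)}$ times, and $\beta_{\boldsymbol\ell}\le b^{|\boldsymbol\ell|}$. Hence
$$
\binom{L+ds-1}{ds-1}\le Cb^{(2d+1)L}\sum_{\boldsymbol\ell\ne\boldsymbol0}b^{-2d|\boldsymbol\ell|}\Gamma_{\boldsymbol\ell},
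$$
which gives (3).

The product in the definition of $\Gamma_{\boldsymbol\ell}$ is $1$ for pairs sharing a box of shape $\boldsymbol\ell$. It is $0$ for pairs not sharing a box of shape $\boldsymbol\ell-\boldsymbol1$, and at least $-1$ otherwise. This gives (4). ∎

## 3. The finite-difference variation

### 3.1 Cells and admissible differences

For a finite family of vectors $z=(z_e)_{e\in S}$, put
$$
\Delta(x;z)F=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F\Bigl(x+\sum_{e\in U}z_e\Bigr).
$$
The arguments of $F$ are the *vertices* of the difference. Each $z_e$ will be parallel to a coordinate axis, and we identify it with its signed length when the axis is clear.

Let $\emptyset\ne u\subseteq\{1,\dots,s\}$. A *level* is a family of positive integers $\lambda_{i,r}$, where $i\in u$ and $1\le r\le\alpha$. It determines the positions
$$
p_{i,r}=\alpha(\lambda_{i,r}-1)+r.
$$
A *cell* $J\subset[0,1)^u$ of this level is obtained by prescribing, for all $i$ and $r$, the digits $\xi_p(x_i)$ with $p\equiv r\pmod\alpha$ and $p\le p_{i,r}$. Its *parent* $J^+$ keeps only the prescriptions with $p<p_{i,r}$. We call a position $p\equiv r$ in coordinate $i$ *free* if $p\ge p_{i,r}$. Changing finitely many free digits keeps a point in $J^+$.

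The cells are the images under $\mathcal D_\alpha$ of boxes in dimension $\alpha|u|$, apart from a null set. That set is invariant under changes of finitely many digits and affects none of the proofs.

Let $\boldsymbol\nu\in\{1,\dots,\alpha\}^u$. A difference $\Delta(x;z)$ of order $\boldsymbol\nu$ is *admissible* for $J$ if $x\in J$, all vertices lie in $J^+$, and the increments in coordinate $i$ are
$$
z_{i,r}=\tau_{i,r}b^{-p_{i,r}},\qquad1\le r\le\nu_i,\qquad\tau_{i,r}\in\{\pm1,\dots,\pm(b-1)\}.
$$
Define
$$
\omega_{\boldsymbol\nu}(F,J)=\sup\frac{|\Delta(x;z)F|}{\prod_{i,r}|z_{i,r}|},\qquad
V^{\boldsymbol\nu}(F)^2=\sup_{\mathcal P}\sum_{J\in\mathcal P}\operatorname{Vol}(J)\,\omega_{\boldsymbol\nu}(F,J)^2.
$$
The first supremum is over admissible differences, and the second is over partitions of $[0,1)^u$ into cells. With the marginals $f_u(x_u)=\int f(x)\,\mathrm dx_{-u}$, put
$$
V_\alpha(f)^2=|I(f)|^2+\sum_{u\ne\emptyset}\ \sum_{\boldsymbol\nu\in\{1,\dots,\alpha\}^u}V^{\boldsymbol\nu}(f_u)^2.\tag{5}
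$$
This is the variation of [3, pp. 1386–1387], read with one level for each residue class as in [4, Section 4.2].

Two features of the definition matter. Increments are added as real numbers, so they may produce carries among the free digits. This is used in the upper bound. The vertices must remain in the parent cell. This is used in Section 6.

### 3.2 Every residue pattern can be reached by carries

The following assignment is the parking rule of Konheim and Weiss [10], applied cyclically to the residues modulo $\alpha$. We suppress the coordinate index.

**Lemma 3.1 (Assignment of positions).** *Let $1\le\nu\le\alpha$, and let $q_1<\dots<q_\nu$ be positive integers. There are a level and a permutation $\pi$ of $\{1,\dots,\nu\}$ such that, for every $j$, we have $p_{\pi(j)}\ge q_j$ and all positions in the window $[q_j,p_{\pi(j)}]$ are free.*

*Proof.* Declare the residues $r=\nu+1,\dots,\alpha$ taken, and set $p_r=r$ for them. For $j=1,\dots,\nu$ in turn, find the least integer $p\ge q_j$ whose residue $r$ is not yet taken. Set $p_r=p$ and $\pi(j)=r$, and declare $r$ taken. Some residue is available at each step, so $p_{\pi(j)}<q_j+\alpha$.

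Let $n\in[q_j,p_{\pi(j)}]$ have residue $r$. Then $r$ was taken initially or at a step $j'\le j$. In both cases $p_r<q_j+\alpha\le n+\alpha$. Since $p_r\equiv n\pmod\alpha$, it follows that $p_r\le n$. ∎

**Example 3.2 (The pattern in the erratum).** Section 4.2 of [4] considers $\alpha=2$ and the positions $1$ and $3$, both odd. The rule gives $p_1=1$ and $p_2=4$, so the parent prescribes only the second digit. An increment $b^{-3}$ which raises the third digit is a sum of $b$ increments $b^{-4}$. One of them carries into the third digit, but none changes the second. All of them are therefore admissible.

## 4. Decay of the Walsh blocks

Let $E_{i,q}$ average a function over the $b$ values of the digit $\xi_q(x_i)$. For a finite set $S$ of positions, put
$$
Q_S=\prod_{(i,q)\in S}(\mathrm{Id}-E_{i,q}).
$$
This is the orthogonal projection onto the span of the Walsh functions which use every position in $S$.

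**Lemma 4.1 (Differences at arbitrary positions).** *Suppose that $S\subset u\times\mathbb N$ has $\nu_i\in\{1,\dots,\alpha\}$ positions in each coordinate $i\in u$. Then, for square-integrable $F$ on $[0,1)^u$,*
$$
\|Q_SF\|_2\le V^{\boldsymbol\nu}(F)\prod_{(i,q)\in S}(b-1)b^{-q}.
$$

*Proof.* Assume that $V^{\boldsymbol\nu}(F)<\infty$. Apply Lemma 3.1 in each coordinate. This gives one level and assigns a position $p(e)\ge q$ to each $e=(i,q)\in S$. The cells of this level form a partition. Thus the function $\Omega$ which equals $\omega_{\boldsymbol\nu}(F,J)$ on each such cell $J$ satisfies $\|\Omega\|_2\le V^{\boldsymbol\nu}(F)$.

Fix $\delta=(\delta_e)_{e\in S}$ with $\delta_e\in\{\pm1,\dots,\pm(b-1)\}$, and let
$$
A_\delta=\{x:0\le\xi_q(x_i)+\delta_e<b\text{ for all }e=(i,q)\in S\}.
$$
For $e=(i,q)$ define two increments in coordinate $i$ and their ratio by
$$
y_e=\delta_eb^{-q},\qquad z_e=\operatorname{sgn}(\delta_e)b^{-p(e)},\qquad n_e=|\delta_e|b^{p(e)-q}.
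$$
On $A_\delta$, adding any subfamily of the $y_e$ just replaces the corresponding digits.

We claim that, for $x\in A_\delta$ and integers $0\le a_e\le n_e$, the point $x+\sum_ea_ez_e$ differs from $x$ only in free digits. Fix a coordinate $i$. Split the union of its windows $[q,p(e)]$ into maximal runs of consecutive integers. For a run $[A,B]$, consider
$$
X(a)=\sum_{n=A}^B\xi_n(x_i)b^{-n}+\sum_ea_ez_e,
$$
where the second sum is over the windows in this run.

The number $X(a)$ is an integer multiple of $b^{-B}$. If every $a_e$ is $0$ or $n_e$, it arises by digit replacement and lies in $[0,b^{1-A}-b^{-B}]$. Since $X$ is affine in $a$, it lies in this interval whenever $0\le a_e\le n_e$. Hence $X(a)$ has an expansion supported on the positions $A,\dots,B$. No carry leaves the run, and all its positions are free. This proves the claim.

Telescoping in each increment gives, for $x\in A_\delta$,
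$$
\Delta(x;y)F=\sum_{a:\ 0\le a_e<n_e}\Delta\Bigl(x+\sum_ea_ez_e;\,z\Bigr)F.
$$
In coordinate $i$, the positions $p(e)$ are exactly $p_{i,1},\dots,p_{i,\nu_i}$. By the claim, each difference on the right is admissible for the cell containing its base point. Its modulus is therefore at most $\Omega(x+\sum_ea_ez_e)\prod_e|z_e|$. Minkowski's inequality and translation invariance yield
$$
\|\Delta(\cdot\,;y)F\|_{L_2(A_\delta)}\le V^{\boldsymbol\nu}(F)\prod_en_e|z_e|=V^{\boldsymbol\nu}(F)\prod_e|y_e|.\tag{6}
$$

By the definition of $Q_S$,
$$
Q_SF(x)=(-b)^{-|S|}\sum_{\delta:\ x\in A_\delta}\Delta(x;y)F.\tag{7}
$$
The sum has $(b-1)^{|S|}$ terms. By Cauchy–Schwarz and (6),
$$
\|Q_SF\|_2^2\le V^{\boldsymbol\nu}(F)^2\prod_{(i,q)\in S}\Bigl(\frac{2(b-1)}{b^2}\sum_{k=1}^{b-1}k^2\Bigr)b^{-2q}.
$$
The expression in parentheses equals $(b-1)^2(2b-1)/(3b)\le(b-1)^2$. ∎

For $\boldsymbol\ell\ne\boldsymbol0$, let $v$ be the set of $i$ for which some $\ell_{i,h}$ is positive. For $i\in v$, list the positions $h+d(\ell_{i,h}-1)$ with $\ell_{i,h}>0$. Retain the $\alpha$ largest, or all of them if there are fewer. Let $\nu_i$ be the number retained, let $S(\boldsymbol\ell)$ be the set of all retained positions, and put
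$$
\eta(\boldsymbol\ell)=\prod_{(i,q)\in S(\boldsymbol\ell)}(b-1)b^{-q}.
$$
This is the quantity $\eta(\boldsymbol\ell)$ of [4, Section 5].

**Lemma 4.2 (Block estimate for the variation).** *For all $d,\alpha$ and $\boldsymbol\ell\ne\boldsymbol0$,*
$$
\sigma_{d,\boldsymbol\ell}(f)\le\eta(\boldsymbol\ell)\,V^{\boldsymbol\nu}(f_v)\le\eta(\boldsymbol\ell)\,V_\alpha(f).
$$

*Proof.* The Walsh functions in the block depend only on $x_v$ and use every position in $S(\boldsymbol\ell)$. Thus $\sigma_{d,\boldsymbol\ell}(f)\le\|Q_{S(\boldsymbol\ell)}f_v\|_2$, and Lemma 4.1 applies. ∎

This restores Lemma 9 of [3], with the indexing of [4] and with constant one.

## 5. The variation and the Sobolev norm

The norm of $\mathcal H_{s,\alpha}$ is obtained from (5) by replacing $V^{\boldsymbol\nu}(f_u)$ with $\|\partial^{\boldsymbol\nu}f_u\|_2$. It is a tensor product of univariate Hilbert norms. By Poincaré's inequality it is equivalent to the usual norm of dominating mixed smoothness $\alpha$.

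Let $C^r_{\mathrm{mix}}$ consist of the functions on $[0,1]^s$ with continuous partial derivatives up to order $r$ in each variable. We identify each element of $\mathcal H_{s,\alpha}$ with its representative in $C^{\alpha-1}_{\mathrm{mix}}$.

Example 4.1 of [4] shows that the norm and the variation are unequal. The next result describes their relation. It has a univariate, first-order analogue for Haar coefficients; see Garrigós, Seeger and Ullrich [7] and the work of Bočkarev cited there.

**Proposition 5.1 (The Sobolev functions in the variation class).** *We have*
$$
\mathcal H_{s,\alpha}=\{f\in C^{\alpha-1}_{\mathrm{mix}}:V_\alpha(f)<\infty\},
$$
*and $c\|f\|_{\mathcal H_{s,\alpha}}\le V_\alpha(f)\le C\|f\|_{\mathcal H_{s,\alpha}}$ on this space.*

*Proof.* Fix $u$ and $\boldsymbol\nu$, and put $F=f_u$. For a difference of order $\boldsymbol\nu$, if $F$ has continuous derivatives up to that order, then
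$$
\frac{\Delta(x;z)F}{\prod_ez_e}=\mathbb E\,\partial^{\boldsymbol\nu}F\Bigl(x+\sum_eU_ez_e\Bigr),\tag{8}
$$
where the $U_e$ are independent and uniform on $[0,1]$.

**The norm controls the variation.** First let $f$ be smooth. Put $u'=\{i\in u:\nu_i=\alpha\}$ and
$$
G(x_{u'})=\sup_{x_{u\setminus u'}}|\partial^{\boldsymbol\nu}F(x)|.
$$
The univariate Sobolev inequality, applied in each variable of $u\setminus u'$, gives $\|G\|_2\le C\|f\|_{\mathcal H_{s,\alpha}}$.

Consider an admissible difference for $J$. For $i\in u'$, let $p_i^*=\min_rp_{i,r}$. The $i$th projection of $J^+$ lies in a $b$-adic interval of length $b^{1-p_i^*}$. The $i$th coordinate of the random point in (8) lies in that interval and has density at most $b^{p_i^*}$. The coordinates are independent. Therefore
$$
\omega_{\boldsymbol\nu}(F,J)\le b^{|u'|}G^*(x_{u'})\qquad\text{for all }x\in J,
$$
where $G^*(x_{u'})$ is the supremum of the means of $G$ over boxes of all shapes containing $x_{u'}$. If $u'$ is empty, $G^*=G$ is a constant.

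Doob's inequality in each variable gives $\|G^*\|_2\le2^{|u'|}\|G\|_2$. Thus $V^{\boldsymbol\nu}(F)\le C\|f\|_{\mathcal H_{s,\alpha}}$. The bound extends by density, since convergence in $\mathcal H_{s,\alpha}$ is uniform and $V_\alpha$ is lower semicontinuous under uniform convergence.

**Reduction of the converse to first order.** Let $f\in C^{\alpha-1}_{\mathrm{mix}}$ and $V=V_\alpha(f)<\infty$. The function $H=\partial^{\boldsymbol\nu-\boldsymbol1}F$ is continuous. Fix $\boldsymbol p\in\mathbb N^u$, and write $Q_{\boldsymbol p}$ for the projection belonging to $\{(i,p_i):i\in u\}$. For $n>\max_ip_i$, let $S_n=\{(i,n+j):i\in u,\ 1\le j<\nu_i\}$. By (7), and (8) for order $\boldsymbol\nu-\boldsymbol1$,
$$
Q_{S_n}F=\bigl(\Xi_nH+o(1)\bigr)\prod_{(i,q)\in S_n}b^{-q},\qquad
\Xi_n(x)=\prod_{(i,q)\in S_n}\Bigl(\xi_q(x_i)-\frac{b-1}2\Bigr),
$$
uniformly as $n\to\infty$.

Multiplication by $\Xi_n$ commutes with $Q_{\boldsymbol p}$. The functions $\Xi_n^2$ are uniformly bounded, have period $b^{-n}$ in each variable, and have the same positive mean. So $\|\Xi_nQ_{\boldsymbol p}H\|_2^2$ tends to that mean times $\|Q_{\boldsymbol p}H\|_2^2$. Applying Lemma 4.1 to $Q_{\boldsymbol p}Q_{S_n}F$ and letting $n\to\infty$, we obtain
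$$
\|Q_{\boldsymbol p}H\|_2\le CVb^{-|\boldsymbol p|}.\tag{9}
$$

**The last derivative.** For $\boldsymbol p\in\mathbb N_0^u$, let $H_{\boldsymbol p}$ be the part of the Walsh series of $H$ in the order-one block $\boldsymbol p$. It is constant on boxes of shape $\boldsymbol p$. If all $p_i$ are positive, then $\|H_{\boldsymbol p}\|_2\le\|Q_{\boldsymbol p}H\|_2$. The sums of $H_{\boldsymbol p}$ over $\{0,\dots,k\}^u$ are local averages of $H$, and converge uniformly to $H$.

For a $b$-adic cube $K$ of side $b^{-n}$, let $[H]_K$ be the alternating sum of the corner values, taken as limits from inside $K$. We have $[H_{\boldsymbol p}]_K=0$ unless all $p_i>n$. In that case distinct corners belong to distinct boxes of shape $\boldsymbol p$, and (9) gives
$$
\sum_K[H_{\boldsymbol p}]_K^2\le2^{|u|}b^{|\boldsymbol p|}\|H_{\boldsymbol p}\|_2^2\le CV^2b^{-|\boldsymbol p|}.
$$
Summing over $\boldsymbol p$ by Minkowski's inequality yields $\sum_K[H]_K^2\le CV^2b^{-n|u|}$.

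Hence the step functions with values $[H]_K/\operatorname{Vol}(K)$ have $L_2$ norm at most $CV$. A weak limit point has integral $[H]_B$ over every $b$-adic box $B$, and by continuity over every rectangle. It is therefore the weak derivative $\partial^{\boldsymbol1}H$. This proves $\|\partial^{\boldsymbol\nu}f_u\|_2\le CV$ for all $u$ and $\boldsymbol\nu$.

Finally, the ANOVA term of $f$ indexed by $u$ is obtained from $\partial^{\boldsymbol1}f_u$ by taking the mean-zero antiderivative in each variable. Each term thus has mixed smoothness $\alpha$, and $f\in\mathcal H_{s,\alpha}$. ∎

## 6. A lower bound for all randomized algorithms

Let $k$ be the least nonnegative integer with $b^k\ge\alpha$. Let $\mathcal N_\alpha$ be the $\alpha$-fold convolution of the indicator of $[0,1)$, and put $\phi(x)=\mathcal N_\alpha(b^kx)$. This B-spline is nonnegative, vanishes outside $[0,1)$, and has integral $b^{-k}$. It is a polynomial of degree less than $\alpha$ on each $b$-adic interval of length $b^{-k}$. Its weak derivatives up to order $\alpha-1$ are bounded on $\mathbb R$.

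Put $\phi_{j,a}(x)=\phi(b^jx-a)$ for $0\le a<b^j$. For $L\in\mathbb N$ and signs $\epsilon_{\boldsymbol j,\boldsymbol a}=\pm1$, define
$$
f_\epsilon(x)=b^{-\alpha L}\sum_{\boldsymbol j\in\mathbb N_0^s,\ |\boldsymbol j|=L}\ \sum_{\boldsymbol a}\epsilon_{\boldsymbol j,\boldsymbol a}\prod_{i=1}^s\phi_{j_i,a_i}(x_i).\tag{10}
$$
There is one term for each box of volume $b^{-L}$. For $\alpha\ge2$ we have $f_\epsilon\in C^{\alpha-2}_{\mathrm{mix}}$.

**Lemma 6.1 (Variation of the spline sums).** *There is $C_0=C_0(b,s,\alpha)$ such that $V_\alpha(f_\epsilon)\le C_0$ for all $L$ and all signs.*

*Proof.* We first show that every admissible univariate difference of order $\nu$ satisfies
$$
\sum_{j\ge0}b^{-\alpha j}\sum_a|\Delta(x;z)\phi_{j,a}|\le C\prod_{r=1}^\nu|z_r|.\tag{11}
$$
For each $j$, at most $2^\nu$ values of $a$ contribute. If $\nu<\alpha$, each difference has modulus at most $Cb^{\nu j}\prod_r|z_r|$, and (11) follows.

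Let $\nu=\alpha$, and let $p_{r_*}=\min_rp_r$. All vertices lie in the parent cell, hence in one $b$-adic interval of length $b^{1-p_{r_*}}$. If $j+k<p_{r_*}$, then $\phi_{j,a}$ is a polynomial of degree less than $\alpha$ there, and the difference vanishes.

For the other $j$, write it as a difference of two differences of order $\alpha-1$, omitting $z_{r_*}$. The left side of (11) is then at most
$$
C\sum_{j\ge p_{r_*}-k}b^{-j}\prod_{r\ne r_*}|z_r|\le Cb^{-p_{r_*}}\prod_{r\ne r_*}|z_r|.
$$
Since $|z_{r_*}|\ge b^{-p_{r_*}}$, this proves (11).

Now apply an admissible difference to a marginal of (10). Take absolute values termwise, write $b^{-\alpha L}=\prod_ib^{-\alpha j_i}$, and extend the sum to all $\boldsymbol j\in\mathbb N_0^s$. The resulting bound factors over the coordinates. A differenced coordinate contributes (11), and an integrated coordinate contributes
$$
\sum_{j\ge0}b^{-\alpha j}\sum_a\int_0^1\phi_{j,a}\le2.
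$$
Thus $I(f_\epsilon)$ and all the quantities $\omega_{\boldsymbol\nu}((f_\epsilon)_u,J)$ are bounded uniformly. ∎

A *randomized algorithm* may choose its nodes and their number adaptively. It may return any measurable function of the observed values and its internal randomness. Let $\operatorname{err}(N)$ be the infimum of
$$
\sup_{V_\alpha(f)\le1}\bigl(\mathbb E|A(f)-I(f)|^2\bigr)^{1/2}
$$
over algorithms $A$ which use at most $N$ function values in expectation for each such $f$.

**Theorem 6.2 (Lower bound).** *There is $c=c(b,s,\alpha)>0$ such that, for $N\ge2$,*
$$
\operatorname{err}(N)\ge cN^{-\alpha-1/2}(\log N)^{(s-1)/2}.
$$
*For $\alpha\ge2$ this remains true if the integrands are also required to lie in $C^{\alpha-2}_{\mathrm{mix}}$.*

*Proof.* Let $L$ be the least integer with $b^L\ge2N$, and let $T=\binom{L+s-1}{s-1}$ be the number of shapes in (10). Choose the $Tb^L$ signs independently and uniformly, and run $A$ on $f=f_\epsilon/C_0$. Then $V_\alpha(f)\le1$ and
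$$
I(f)=\gamma\sum_{\boldsymbol j,\boldsymbol a}\epsilon_{\boldsymbol j,\boldsymbol a},\qquad\gamma=C_0^{-1}b^{-ks-(\alpha+1)L}.
$$
Whenever $A$ evaluates $f$, reveal the signs of the at most $T$ boxes containing the node. These signs determine the function value.

For fixed internal randomness, this procedure is a decision tree on finitely many signs. Conditionally on its complete record, the output is fixed and the unrevealed signs are independent and uniform. The conditional mean square error is therefore at least $\gamma^2$ times their number. In expectation at most $TN$ signs are revealed, so
$$
\mathbb E_\epsilon\mathbb E|A(f)-I(f)|^2\ge\gamma^2T(b^L-N)\ge cN^{-2\alpha-1}(\log N)^{s-1}.
$$
Some choice of signs has at least this mean square error. ∎

## 7. Main theorem

Put
$$
\rho=\min(\alpha,d),\qquad
\kappa=\begin{cases}ds-1,&d\le\alpha,\\ s-1,&d>\alpha.\end{cases}
$$

**Theorem 7.1 (Exact order of the variance).** *For every digital $(t,m,ds)$-net and every $f$ with $V_\alpha(f)<\infty$,*
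$$
\operatorname{Var}[\widehat I_N(f)]\le C\,V_\alpha(f)^2\,b^{-(2\rho+1)M}(M+2)^\kappa.\tag{12}
$$
*Conversely, for every set $P\subset[0,1)^{ds}$ of $N\ge2$ points,*
$$
\sup_{V_\alpha(f)\le1}\operatorname{Var}[\widehat I_N(f)]\ge cN^{-2\rho-1}(\log N)^\kappa.\tag{13}
$$
*For $d\le\alpha$, the lower bound holds for a fixed multiple of $\exp(x_1+\dots+x_s)$.*

*Proof.* **Upper bound.** Let $\Sigma(\boldsymbol\ell_i)$ be the sum of the $\rho$ largest entries of $\boldsymbol\ell_i=(\ell_{i,1},\dots,\ell_{i,d})$. Then $\eta(\boldsymbol\ell)\le C\prod_ib^{-d\Sigma(\boldsymbol\ell_i)}$. We claim that
$$
\sum_{|\boldsymbol\ell|=L}\eta(\boldsymbol\ell)^2\le Cb^{-2\rho L}(L+1)^\kappa.\tag{14}
$$
For $d\le\alpha$ we have $\Sigma(\boldsymbol\ell_i)=|\boldsymbol\ell_i|$, and (14) follows by counting the vectors.

Let $d>\alpha$, and arrange the entries of $\boldsymbol\ell_i$ as $a_1\ge\dots\ge a_d$. Then
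$$
d\Sigma(\boldsymbol\ell_i)-\alpha|\boldsymbol\ell_i|=\sum_{h\le\alpha<h'}(a_h-a_{h'})\ge a_1-a_d.
$$
A vector with a given sum is determined by the differences between its entries and its smallest entry. So at most $(j+1)^d$ vectors have sum $n$ and $a_1-a_d=j$. It follows that
$$
\sum_{|\boldsymbol\ell_i|=n}b^{-2d\Sigma(\boldsymbol\ell_i)}\le b^{-2\alpha n}\sum_{j\ge0}(j+1)^db^{-2j}\le Cb^{-2\alpha n}.
$$
There are at most $(L+1)^{s-1}$ choices of $(|\boldsymbol\ell_1|,\dots,|\boldsymbol\ell_s|)$, which proves (14).

By (1), (2) and Lemma 4.2,
$$
\operatorname{Var}[\widehat I_N(f)]\le CV_\alpha(f)^2\,b^{-M}\sum_{L>M}b^{-2\rho L}(L+1)^\kappa.
$$
Since $L+1\le(M+2)(L-M)$ for $L>M$, this gives (12).

**Lower bound.** For $d>\alpha$, apply Theorem 6.2 to the unbiased algorithm $\widehat I_N$. For $d\le\alpha$, take
$$
f(x)=\exp(x_1+\dots+x_s)=\prod_{i,p}\exp\bigl(\xi_p(x_i)b^{-p}\bigr).
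$$
Its variation is finite by (8). Under Lebesgue measure the factors are independent. Each has mean at least $1$, and standard deviation at least $b^{-p}\sqrt{(b^2-1)/12}\ge b^{-p}/2$.

Given $\boldsymbol\ell$, let $S$ consist of the positions $(i,h+d(\ell_{i,h}-1))$ with $\ell_{i,h}>0$. The Walsh functions which use exactly these positions belong to block $\boldsymbol\ell$. The projection of $f$ onto their span is obtained by centering the factors in $S$ and averaging all the others. Consequently,
$$
\sigma_{d,\boldsymbol\ell}(f)\ge\prod_{(i,p)\in S}\frac{b^{-p}}2\ge2^{-ds}b^{-d|\boldsymbol\ell|}.
$$
Now (1) and (3) give (13) for $f/V_\alpha(f)$. ∎

**Corollary 7.2 (Optimal root mean square rate).** *For $N\ge2$, with constants depending only on $b,s,\alpha$,*
$$
\operatorname{err}(N)\asymp N^{-\alpha-1/2}(\log N)^{(s-1)/2}.
$$
*Order-$d$ scrambled digital nets with fixed $t$ attain this order if and only if $d>\alpha$ or $d=\alpha=1$. For $\alpha\ge2$, restricting the class to $C^{\alpha-2}_{\mathrm{mix}}$ does not change the order of the minimal error. For $\alpha\ge1$, restricting it to $C^{\alpha-1}_{\mathrm{mix}}$ gives minimal error $O(N^{-\alpha-1/2})$.*

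*Proof.* In every dimension there are digital nets for all $m\ge t$, with $t$ independent of $m$ [5, Chapter 8]. Take $d=\alpha+1$ and the largest $m$ with $b^m\le N$. For $N<b^t$ use the zero algorithm, whose error is at most $1$. The first three assertions now follow from Theorems 6.2 and 7.1.

The last assertion follows from Proposition 5.1 and [14, Theorem 2]. That theorem provides an algorithm with at most $N$ evaluations in expectation and root mean square error $O(N^{-\alpha-1/2})$ on the unit ball of $\mathcal H_{s,\alpha}$. ∎

## 8. The variation without carries

The residue obstruction in [4] becomes a counterexample when differences may only replace digits. To define this version, choose nonempty sets $\mathcal R_i\subseteq\{1,\dots,\alpha\}$ for $i\in u$. At $x\in J$, admit the increments
$$
\tau_{i,r}b^{-p_{i,r}},\qquad r\in\mathcal R_i,\qquad\tau_{i,r}\in\mathbb Z\setminus\{0\},\qquad0\le\xi_{p_{i,r}}(x_i)+\tau_{i,r}<b.
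$$
Define $\widetilde V_\alpha$ as in (5) with these differences, summing over all choices of $(\mathcal R_i)_{i\in u}$ in place of $\boldsymbol\nu$. Admitting only the sets $\{1,\dots,\nu_i\}$ would decrease $\widetilde V_\alpha$, so the lower bound below covers that convention too.

**Theorem 8.1 (The greatest common divisor determines the rate).** *Let $g=\gcd(\alpha,d)$. For every digital $(t,m,ds)$-net with $m\ge1$,*
$$
\sup_{\widetilde V_\alpha(f)\le1}\operatorname{Var}[\widehat I_N(f)]\asymp N^{-2g-1}(\log N)^{gs-1},
$$
*with constants depending only on $b,s,\alpha,d,t$. The lower bound holds for one integrand, independent of $m$ and of the net.*

*Proof.* **Upper bound.** Suppose that, within each coordinate, the positions of $S$ are distinct modulo $\alpha$. Choose a level in which they occur among the $p_{i,r}$. The differences in (7) are then admitted directly. Hence (6), and with it Lemma 4.1, holds for $F=f_u$ with $\widetilde V_\alpha(f)$ on the right.

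Positions which are distinct modulo $g$ are distinct modulo $\alpha$. As in Lemma 4.2, we obtain
$$
\sigma_{g,\boldsymbol\mu}(f)\le Cb^{-g|\boldsymbol\mu|}\widetilde V_\alpha(f)\qquad(\boldsymbol\mu\in\mathbb N_0^{gs}).
$$
Let a Walsh function have order-$d$ index $\boldsymbol\ell$ and order-$g$ index $\boldsymbol\mu$. If $h\equiv r\pmod g$, then $d(\ell_{i,h}-1)\le g\mu_{i,r}$. Each $r$ corresponds to $d/g$ values of $h$, so $|\boldsymbol\ell|\le|\boldsymbol\mu|+ds$. By (1) and (2),
$$
\operatorname{Var}[\widehat I_N(f)]\le Cb^{-M}\sum_{|\boldsymbol\mu|>M-ds}\sigma_{g,\boldsymbol\mu}^2(f)\le C\widetilde V_\alpha(f)^2\,b^{-(2g+1)M}(M+2)^{gs-1}.
$$

**The integrand.** Let $\Lambda=\alpha d/g$. For $1\le r\le g$, put
$$
\psi_r(x)=\sum_{n\ge0}b^{-\Lambda n}\prod_{j=0}^{d/g-1}\Bigl(\xi_{r+\alpha j+\Lambda n}(x)-\frac{b-1}2\Bigr),\qquad
f(x)=\prod_{i=1}^s\prod_{r=1}^g\psi_r(x_i).
$$
The function $\psi_r$ is bounded, has mean zero, and depends only on digits at positions $p\equiv r\pmod\alpha$. Such a digit occurs in exactly one term, for which $\Lambda n\ge p-\Lambda$. Replacing it therefore changes $\psi_r$ by at most $Cb^{-p}$.

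A carry-free difference of $f$ vanishes if it involves a residue greater than $g$. Otherwise it factors over the pairs $(i,r)$, and its difference quotient is bounded. The proper marginals of $f$ vanish. Thus $\widetilde V_\alpha(f)<\infty$.

Expand $f$ into terms indexed by $\boldsymbol n=(n_{i,r})\in\mathbb N_0^{gs}$. Since $\alpha/g$ and $d/g$ are coprime, the $d$ numbers $r+\alpha j$ represent every residue modulo $d$ exactly once. The term $\boldsymbol n$ therefore lies in a single order-$d$ block $\boldsymbol\ell(\boldsymbol n)\ge\boldsymbol1$, where
$$
\ell(\boldsymbol n)_{i,h}=\ell(\boldsymbol0)_{i,h}+\frac\alpha g\,n_{i,r}\qquad(h\equiv r\bmod g).
$$
Different terms lie in different blocks, and
$$
|\boldsymbol\ell(\boldsymbol n)|\ge\frac\Lambda g|\boldsymbol n|,\qquad
\sigma_{d,\boldsymbol\ell(\boldsymbol n)}^2(f)=\Bigl(\frac{b^2-1}{12}\Bigr)^{ds}b^{-2\Lambda|\boldsymbol n|}.\tag{15}
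$$

**Many of these blocks have large gain.** Put $n_0=\lceil gm/\Lambda\rceil$, and let $K$ be the least integer with $(3/2)^K>b^t$. Fix $\boldsymbol n$ with $|\boldsymbol n|=n_0$. By (15) and the net property, each box of shape $\boldsymbol\ell(\boldsymbol n)$ contains at most $b^t$ points. Thus the nonincreasing sequence
$$
R\bigl(\boldsymbol\ell(\boldsymbol n+j\boldsymbol1)\bigr),\qquad0\le j\le K,
$$
lies between $1/N$ and $b^t/N$. For some $1\le j\le K$, the vector $\boldsymbol n'=\boldsymbol n+j\boldsymbol1$ must satisfy
$$
R\bigl(\boldsymbol\ell(\boldsymbol n'-\boldsymbol1)\bigr)\le\tfrac32R\bigl(\boldsymbol\ell(\boldsymbol n')\bigr).
$$
Since $\boldsymbol\ell(\boldsymbol n')-\boldsymbol1\ge\boldsymbol\ell(\boldsymbol n'-\boldsymbol1)$, inequality (4) gives $\Gamma_{\boldsymbol\ell(\boldsymbol n')}\ge1/(2N)$.

The map $\boldsymbol n\mapsto\boldsymbol n'$ is injective, because $|\boldsymbol n'|$ determines $j$. Keeping only these blocks in (1) and using (15), we find
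$$
\operatorname{Var}[\widehat I_N(f)]\ge\frac cN\binom{n_0+gs-1}{gs-1}b^{-2\Lambda(n_0+Kgs)}\ge c_tN^{-2g-1}(\log N)^{gs-1}.
$$
Dividing $f$ by $\widetilde V_\alpha(f)$ completes the proof. ∎

**Remark 8.2.** For $\widetilde V_\alpha$, the exponent $\min(\alpha,d)+1/2$ is therefore correct exactly when one of $\alpha,d$ divides the other. In the case $s=1$, $\alpha=2$, $d=3$ singled out in [4], the worst-case root mean square error for fixed $t$ has order $N^{-5/2}$ for $V_\alpha$, and order $N^{-3/2}$ for $\widetilde V_\alpha$.
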